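# Global Convergence of Plain Stochastic Gradient Descent for Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We resolve an open question in online matrix completion: whether stochastic gradient descent (SGD) on two factors, started at random and given one entry at a time, recovers a low-rank matrix. Existing online guarantees with a linear rate require a warm start, and existing guarantees for unregularized descent from a random start concern full-batch methods. We analyze the plain update from a small Gaussian initialization, with no regularizer, projection or rebalancing. For a $\mu$-incoherent $d_1\times d_2$ matrix of rank $r$ and condition number $\kappa$, we show that $\widetilde O(\mu r\kappa^6(d_1+d_2))$ entries suffice at every factor width $k\ge r$. The dependence on $\mu$, $r$ and the dimension is optimal up to logarithms. For moderately wide factors, $\kappa^6$ improves to $\kappa^4$ and a polynomially small initialization suffices. Under noise, the last iterate attains the minimax rate up to logarithms and powers of $\kappa$. Without noise and with $k=r$, the iterates converge linearly to the matrix.

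## 1 Introduction

Recommender systems receive ratings one at a time and must update their predictions as the ratings arrive. Online matrix completion is the basic model for this task: an unknown rank-$r$ matrix $M\in\mathbb R^{d_1\times d_2}$ is to be estimated from a stream of its entries, without storing them. The standard method, popularized during the Netflix Prize [13], maintains factors $U\in\mathbb R^{d_1\times k}$ and $V\in\mathbb R^{d_2\times k}$ with rows $u_i$ and $v_j$. It starts from small random values. On seeing an observation $y$ of entry $(i,j)$, its unregularized form makes the simultaneous updates
$$u_i\leftarrow u_i+\eta z\,v_j,\qquad v_j\leftarrow v_j+\eta z\,u_i,\qquad\text{where } z=y-\langle u_i,v_j\rangle. \tag{1}$$
A step costs $O(k)$ operations. To our knowledge, no recovery guarantee was available for (1) from a random start.

**Prior convergence analysis of online matrix completion.** Write $d=d_1+d_2$. The closest result is due to Jin, Kakade and Netrapalli [10], who prove that SGD reaches accuracy $\varepsilon$ after $\widetilde O(\mu r\kappa^4d\log(1/\varepsilon))$ entries. Their method knows $r$ and starts from the SVD of a stored batch of $\widetilde O(\mu r^2\kappa^2d)$ entries. For asymmetric matrices it also rebalances the factors at every step. Preconditioned SGD [22] and online Riemannian gradient descent [1] likewise require a warm start. De Sa, Olukotun and Ré [5] allow a random start, but they estimate direction and scale in separate phases, and their sample size is polynomial in $1/\varepsilon$.

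**Random initialization in batch matrix recovery.** With an incoherence regularizer, positive semidefinite matrix completion has no spurious local minima [7]. Without one, gradient descent succeeds from a spectral start [15]. It also succeeds from a small random start for positive semidefinite matrices of rank one [11] and of general rank [16], with a sample size superlinear in $r$. Nearly optimal batch guarantees are available after a dedicated initialization stage [2]. Small initialization has also been analyzed for matrix sensing [14, 17, 18] and fully observed factorization [21]. These arguments use an empirical gradient that is close to its mean, whereas the gradient in (1) is supported on two rows. This leaves the following question: does (1) itself recover $M$ from a random start, using a number of entries nearly proportional to $rd$?

### 1.1 Contributions

We answer this question affirmatively.

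| Reference | Data | Start | Modification or restriction | Entries for accuracy $\varepsilon$ |
|---|---|---|---|---|
| [5] | online | random | separate phases | polynomial in $1/\varepsilon$ |
| [10] | online | batch SVD | rebalancing | $\mu r^2\kappa^2d+\mu r\kappa^4d\log\frac1\varepsilon$ |
| [16] | batch | small random | $M\succeq0$ | superlinear in $r$ |
| **This paper**, $k=r$ | online | small random | none | $\mu r\kappa^6d+\mu r\kappa^5d\log\frac1\varepsilon$ |
| **This paper**, $k=r$ | online | small random | one increase of $\eta$ | $\mu r\kappa^6d+\mu r\kappa d\log\frac1\varepsilon$ |
| **This paper**, $k\gtrsim\mu r$ | online | small random | none | $\mu r\kappa^4d\log^2\frac1\varepsilon$ |

*Table 1: Guarantees for noiseless square matrices, omitting other logarithmic factors.*

**Global convergence.** Theorem 1 covers rectangular matrices, noisy entries and every width $k\ge r$, with a constant step size. It also shows that the iterates stay incoherent, nearly balanced and nearly of rank $r$, although nothing in (1) enforces these properties.

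**Exact recovery.** Theorem 2 gives linear convergence over an infinite horizon. After the initial phase the step size may be raised, and each further halving of the error then costs $O(\mu r\kappa d)$ entries. This improves the rate of [10] by a factor of at least $\kappa^3$.

### 1.2 Notation

We write $\|X\|$, $\|X\|_{\rm F}$ and $\|X\|_{2,\infty}$ for the operator norm, the Frobenius norm and the largest row norm. The $i$-th singular value is $\sigma_i(X)$, and $e_i$ is a standard basis vector. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. In a matrix identity, $O(x)$ denotes a matrix of operator norm $\lesssim x$. The symmetric dilation of $X$ is $\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

## 2 Problem formulation and preliminaries

Let $M=P\Sigma Q^\top$ be a compact SVD with singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Define the incoherence $\mu$ by
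$$\beta:=\max\{\|P\|_{2,\infty}^2,\|Q\|_{2,\infty}^2\}=\frac{\mu r}{\min(d_1,d_2)} .$$
Then $\mu\ge1$ and $\beta\le1$.

**Assumption 1.** The observations $(i_t,j_t,y_t)$ are i.i.d. The index $(i_t,j_t)$ is uniform, and $y_t=M_{i_tj_t}+\xi_t$ with $\mathbb E[\xi_t\mid i_t,j_t]=0$ and $|\xi_t|\le\omega$. The entries of $U_0,V_0$ are i.i.d. $\mathcal N(0,\alpha^2)$ and independent of the observations.

**Scale-invariant quantities.** Multiplying $(M,\xi_t,\alpha^2,1/\eta)$ by a common positive constant only rescales the iterates. For a horizon $n$ and a failure probability $\delta\in(0,1/2)$, our conditions therefore use
$$\kappa=\frac{\sigma_1}{\sigma_r},\qquad \ell=\log\frac{\sqrt{\sigma_r}}{\alpha},\qquad \psi^2=\frac{d_1d_2\,\omega^2}{\sigma_r^2},\qquad L=\log\frac{ndk}{\delta}.$$

**Multiplicative form.** Set $R_t=M-U_tV_t^\top$ and
$$W_t=\begin{pmatrix}U_t\\V_t\end{pmatrix},\qquad J=\begin{pmatrix}I_{d_1}&0\\0&-I_{d_2}\end{pmatrix},\qquad P_\pm=\frac1{\sqrt2}\begin{pmatrix}P\\\pm Q\end{pmatrix}.$$
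Then $JP_\pm=P_\mp$, $P_+^\top P_-=0$, and
$$\widehat R_t=P_+\Sigma P_+^\top-P_-\Sigma P_-^\top-\tfrac12W_tW_t^\top+\tfrac12JW_tW_t^\top J. \tag{2}$$
Update (1) reads $W_t=(I+N_t)W_{t-1}$, where $N_t=\eta z_t\,\widehat{e_{i_t}e_{j_t}^\top}$. Hence $W_t=\Phi_tW_0$ with $\Phi_t=(I+N_t)\cdots(I+N_1)$.

**Reference frame and tangent matrix.** We apply the same product $\Phi_t$ to the true basis $P_+$. When $\Gamma_t=P_+^\top\Phi_tP_+$ is invertible, define the *frame* $F_t$ and its *tangent matrix* $T_t$ by
$$F_t=\Phi_tP_+\Gamma_t^{-1}=P_++T_t .$$
Thus $T_0=0$ and $P_+^\top T_t=0$. The iterate splits into a *signal* $S_t$ and a *remainder* $E_t$:
$$W_t=F_tS_t+E_t,\qquad S_t=P_+^\top W_t,\qquad E_t=\Pi_tW_t,\qquad \Pi_t=I-F_tP_+^\top. \tag{3}$$
Note that $P_+^\top E_t=0$. We also track
$$D_t=W_t^\top JW_t=U_t^\top U_t-V_t^\top V_t,\qquad B_t=W_t^\top JF_t,\qquad H_t=S_tS_t^\top-2\Sigma .$$

## 3 Main results

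Section 3.1 treats a finite horizon, with noise and arbitrary width. Section 3.2 treats exact recovery.

### 3.1 Global convergence

We consider two regimes, in which $C_1$ is a sufficiently large absolute constant.

- **(a) Any width.** Here $k\ge r$ and $\ell\ge C_1\kappa L$. Set $\chi=1$.
- **(b) Wide factors.** Here $k\ge8r+32L$ and $\ell\ge C_1L$. Set $\chi=1+\beta d/k$.

**Theorem 1 (Global convergence).** *There are absolute constants $a_0,C_1,C$, and for each $a\ge a_0$ a constant $C_2=C_2(a)$, with the following property. Suppose that Assumption 1 and either (a) or (b) hold, and that*
$$\eta=\frac{a\ell\,d_1d_2}{\sigma_rn},\qquad n\ge C_2\,\chi\kappa^2\ell^2d\,(\mu r\kappa^2+\psi^2). \tag{4}$$
*Then there is an event $\mathcal E$ of probability at least $1-\delta$ such that*
$$\mathbb E\big[\|U_nV_n^\top-M\|_{\rm F}^2\,\mathbf 1_{\mathcal E}\big]\le\sigma_r^2e^{-\ell/2}+Ca\kappa^2\ell\;d_1d_2\,\frac{\omega^2rd}{n}. \tag{5}$$
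*On $\mathcal E$, for all $t\le n$,*
$$\|W_t\|_{2,\infty}^2\le C\beta\sigma_1,\qquad\|D_t\|\le\sigma_r/\kappa,\qquad\sigma_{r+1}(W_t)^2\le\sigma_re^{-\ell}. \tag{6}$$

The theorem has the following consequences.

- **Sample size.** Let $\omega=0$. Markov's inequality gives $\|R_n\|_{\rm F}\le\sigma_re^{-\ell/8}$ with probability at least $1-2\delta$. With the smallest admissible $\ell$, condition (4) becomes $n\gtrsim\mu r\kappa^6dL^2$ in regime (a) and $n\gtrsim\chi\mu r\kappa^4dL^2$ in regime (b). For bounded $\kappa$, the first bound is within one logarithm of the $\mu rd\log d$ entries that any method needs for square matrices [3].

- **Unknown rank.** In regime (a), the width enters the sample size only through $\log k$.

- **Initialization scale.** Regime (a) needs $\alpha/\sqrt{\sigma_r}\le(ndk/\delta)^{-C_1\kappa}$. An exponent proportional to $\kappa$ also appears in [18]. In regime (b) the exponent is an absolute constant.

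- **Noise.** The noise term in (5) is $O(\kappa^2\ell\,\omega^2rd/n)$ per entry. This is the minimax rate for Gaussian noise of variance $\omega^2$ [12], up to the factor $\kappa^2\ell$. The theorem covers $\mathcal N(0,s^2)$ noise by clipping it at $\omega=2s\sqrt L$ in the analysis. The clipped noise is centered, and with probability at least $1-\delta$ none of the $n$ observations changes.

### 3.2 Exact recovery at a linear rate

**Theorem 2 (Linear convergence).** *There is an absolute constant $c>0$ with the following property. Suppose that the conditions of Theorem 1 hold with $k=r$ and $\omega=0$. After step $n$, continue (1) with any constant step size $0<\eta_*\le c/(\beta\sigma_1)$; the choice $\eta_*=\eta$ is admissible. Then, with probability at least $1-2\delta$,*
$$\|U_{n+t}V_{n+t}^\top-M\|_{\rm F}^2\le\sigma_r^2\exp\Big(-\frac{c\,\eta_*\sigma_r\,t}{d_1d_2}\Big)\qquad\text{for all }t\ge0 .$$

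With the largest admissible $\eta_*$, the error is at most $\varepsilon\sigma_r$ after $n+O(\mu r\kappa d\log(1/\varepsilon))$ entries. Neither the initialization nor the step sizes depend on $\varepsilon$.

## 4 Main proof ideas

Tangent matrices are a standard tool for Oja's algorithm [8]. We use the technique of Xu and Li [20], who split the exact tangent recursion into a fixed contraction, a martingale term and a remainder, and apply matrix Freedman's inequality to the stopped process. Because this inequality uses conditional variances, it permits a step size for which the sample size is linear in $r$. Two further issues arise for (1).

The first is imbalance. The last term of (2) perturbs the tangent recursion by about $P_-SB$. When $k=r$ and $E=0$, this equals $P_-SDS^{-1}$. The near conservation of $D$ is known from [6] and is used in [17, 21], but it does not suffice here, because $S$ is extremely ill conditioned while some directions remain unlearned. We show that $B$ obeys its own contractive recursion, driven by $BS\approx D$. This lets us bound $D$, $B$ and $T$ in that order, with no reference to the conditioning of $S$.

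The second is that the signal must outgrow the remainder, as in the decompositions of [14, 18]. In regime (a) we compare the early iterates with a linear iteration, following [18], and use the independence of that iteration from the initialization, as in [9]. In regime (b) the dynamics may become nonlinear too early for this comparison. There we prove directly that $\Gamma_t^{-1}S_t$ stays close to $S_0$.

## 5 Discussion

We proved that plain SGD completes an incoherent low-rank matrix from a small random start, with a sample size linear in the rank. The powers of $\kappa$ in the initial phase are probably not sharp, and batch methods achieve a logarithmic dependence [2]. Our analysis also does not cover initializations at the scale of the solution, or exact convergence when $k>r$. Nonuniform sampling and entrywise error bounds under noise are further open directions.

## Appendix A. Analysis of the SGD dynamics

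Throughout the appendices, we assume the conditions of Theorem 1 and rescale so that $\sigma_r=1$. Then $\sigma_1=\kappa$ and $\alpha=e^{-\ell}$.

**Constants.** Implicit constants do not depend on $a$ or $C_1$. The constant $a_0\ge4$ is fixed in Appendix B.1. Put $\theta=\theta_0/a$ for a sufficiently small absolute $\theta_0$, and put $C_2=a\theta^{-4}$. Define
$$\gamma=\frac{\eta}{d_1d_2}=\frac{a\ell}n,\qquad\nu=\eta(\beta\kappa^2+d\omega^2).$$
Condition (4) and the inequality $d_1d_2\beta^2\ge1$ give
$$\nu\kappa^2\ell\chi\le\theta^4,\qquad\sqrt{\nu L}\le\theta^2/\kappa,\qquad\gamma\kappa^2\le\nu\beta. \tag{A.1}$$
Each of $n,d,k,\kappa,1/\delta,1/\beta,1/\nu,1/\theta$ is at most $e^L$. For large $C_1$, the number $e^{-\ell/16}$ is therefore smaller than any fixed product of their powers that occurs below. We use this without comment. "With high probability" means outside an event of probability $O(e^{-2L})$, which is at most $\delta$ because $n\ge C_2$.

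Let $A=I_r-\gamma\Sigma$, so that $0\preceq A\preceq(1-\gamma)I$. For $\sigma\in[1,\kappa]$ and $m\ge1$, we have $\sqrt\sigma(1-\gamma\sigma)^m\le(\gamma m)^{-1/2}e^{-\gamma m/2}$. Hence
$$\gamma\sum_{m\ge0}\|\Sigma^{1/2}A^m\|\lesssim1. \tag{A.2}$$

**Regular times.** We omit the subscript $t$, use a prime for time $t+1$, and write $N=N_{t+1}$. Let $\mathcal F_t$ be generated by $W_0$ and the first $t$ observations, with conditional expectation $\mathbb E_t$. Call $t$ *regular* if $\Gamma_t$ is invertible and
$$\max\{\|T\|,\|B\|,\|D\|\}\le\theta/\kappa,\quad\|T\|_{2,\infty}\le\sqrt\beta,\quad H\preceq\theta I,\quad\|E\|_{\rm F}\le e^{-\ell/2}. \tag{A.3}$$
Put $W_\perp=W-P_+S=TS+E$. At a regular time $SS^\top\preceq3\Sigma$, and (3) gives
$$\begin{gathered}\|\Sigma^{-1/2}S\|,\ \|F\|,\ \|\Pi\|\lesssim1,\qquad\|F\|_{2,\infty}\lesssim\sqrt\beta,\qquad\|W_\perp\|\lesssim\theta/\sqrt\kappa,\\ \|W\|^2\lesssim\kappa,\qquad\|W\|_{\rm F}^2\lesssim r\kappa,\qquad\|W\|_{2,\infty}^2\lesssim\beta\kappa,\\ \|\widehat R\|\lesssim\kappa,\qquad\|\widehat R\|_{2,\infty}\lesssim\kappa\sqrt\beta,\qquad\max_{i,j}|R_{ij}|\lesssim\beta\kappa.\end{gathered} \tag{A.4}$$

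**Recursion and one-step bounds.**

**Lemma 1 (Recurrence).** *Suppose that $\Gamma$ and $\Theta=I+P_+^\top NF$ are invertible, and put $\widetilde N=N-NF\Theta^{-1}P_+^\top N$. Then $\Gamma'=\Theta\Gamma$, $\Theta^{-1}=I-P_+^\top\widetilde NF$, and*
$$\begin{gathered}T'=T+\Pi\widetilde NF,\qquad E'=E+\Pi\widetilde NE,\qquad\Theta^{-1}S'=S+P_+^\top\widetilde NE,\\ D'=D+W^\top NJNW,\qquad B'=B\Theta^{-1}+W^\top NJ\widetilde NF.\end{gathered}$$
*Moreover, $JW=P_-S+JW_\perp$, $\Pi P_-=P_-$, and*
$$P_+^\top\widehat RF=\Sigma-\tfrac12S(S^\top+W_\perp^\top T)+\tfrac12P_-^\top W_\perp B, \tag{A.5}$$
$$\Pi\widehat RF=-P_-\Sigma P_-^\top T-T\Sigma-\tfrac12EW^\top F+\tfrac12\Pi JWB, \tag{A.6}$$
$$\Pi\widehat RE=-P_-\Sigma P_-^\top E-\tfrac12EW^\top E+\tfrac12\Pi JW(JW)^\top E. \tag{A.7}$$

We write $\mathcal Z(g)$ for any $\mathcal F_{t+1}$-measurable matrix $Z$ satisfying
$$\mathbb E_tZ=0,\qquad\|Z\|\lesssim\nu g,\qquad\max\{\|\mathbb E_tZZ^\top\|,\|\mathbb E_tZ^\top Z\|\}\lesssim\gamma\nu g^2 .$$

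**Lemma 2 (One-step bounds).** *Let $t$ be regular, and let $X,Y$ be $\mathcal F_t$-measurable matrices with $d$ rows.*

*(I) We have $\mathbb E_tN=\gamma\widehat R$, $\|N\|\lesssim\nu$ and $\|\mathbb E_tN^2\|\lesssim\gamma\nu$. In particular, $\|\Theta^{-1}\|\le2$ and $\|\widetilde N\|\le1$.*

*(II) For any random $\Xi$ with $\|\Xi\|\le1$, we have $X^\top N\Xi NY=O(\gamma\nu g)+\mathcal Z(\nu g)$ with $g=\|X\|\|Y\|$.*

*(III) Both $X^\top NY$ and $X^\top\widetilde NY$ have the form $\gamma X^\top\widehat RY+O(\gamma\nu g)+\mathcal Z(g)$, where*
$$g=\|X\|_{2,\infty}\|Y\|+\|X\|\|Y\|_{2,\infty}+\beta\|X\|\|Y\|\le3\|X\|\|Y\| .$$
*If $X$ has one column, the first term of $g$ may be omitted.*

**Stability and growth.**

**Lemma 3 (Stability).** *With high probability, $\|W_0\|_{\rm F}\le\alpha e^{2L}$, every $t\le n$ is regular, and $\|E_t\|\le2\|W_0\|e^{\gamma t/(4a)}$ for all $t\le n$.*

**Lemma 4 (Contraction of inverses).** *Fix $s\le n$, $b>0$, and an $\mathcal F_s$-measurable matrix $\Lambda_s$ with $r$ columns and at most $k$ rows. For $t\ge s$, define $\Lambda'=\Lambda\Theta^{-1}$ and*
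$$g_t=2\|\Lambda_s\|e^{-\gamma(t-s)/2}+C_3b,\qquad\Delta=\sum_{u=s}^{n-1}g_u\|E_u\|,$$
*where $C_3$ is a sufficiently large absolute constant. The following implication holds with high probability: if $\|\Lambda_sS_s\|+\Delta\le b$, then $\|\Lambda_t\|\le g_t$ and $\|\Lambda_tS_t-\Lambda_sS_s\|\le\Delta$ for all $s\le t\le n$.*

**Lemma 5 (Initial growth).** *Let $t_1=\lceil40L/\gamma\rceil$. With high probability, $\sigma_r(S_{t_1})\ge\alpha e^{\gamma t_1/2-5L}$.*

**Lemma 6 (Full signal).** *Let $t_2=\lceil3\ell/\gamma\rceil$. There is an absolute $c_0>0$ such that, with high probability, $\sigma_r(S_t)\ge c_0$ for all $t_2\le t\le n$.*

Sums of $\mathcal Z$ terms are bounded by Lemma 7 in Appendix C, with a union bound over terminal times and, where needed, over rows. Each such sum is stopped: its terms are set to zero from the first time at which regularity, or an induction hypothesis used to bound them, fails. These conditions are known before the next observation, so the stopped terms remain martingale differences.

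### A.1 Proof of Lemma 1

Since $P_+^\top F=I$, we have $\Gamma'=P_+^\top(I+N)F\Gamma=\Theta\Gamma$ and $F'=(I+N)F\Theta^{-1}$. Using $P_+^\top NF=\Theta-I$ in the definition of $\widetilde N$ gives
$$P_+^\top\widetilde N=\Theta^{-1}P_+^\top N,\qquad\widetilde NF=NF\Theta^{-1},\qquad P_+^\top\widetilde NF=I-\Theta^{-1}.$$
Thus $F'=F(I-P_+^\top\widetilde NF)+\widetilde NF=F+\Pi\widetilde NF$.

From $W'=(I+N)(FS+E)$ we obtain $S'=\Theta S+P_+^\top NE$. Therefore
$$E'=W'-F'S'=(I+N)E-(I+N)F\Theta^{-1}P_+^\top NE=E+\Pi\widetilde NE .$$
Because $NJ=-JN$, we have $(I+N)J(I+N)=J+NJN$. This gives the formulas for $D'$ and $B'$.

Finally, (A.5)–(A.7) follow from (2), using $\Pi W=E$, $P_+^\top T=0$, $P_+^\top E=0$ and $\Pi P_+=-T$. ∎

### A.2 Proof of Lemma 2

**(I)** The mean follows from Assumption 1. Let $I_*$ be the coordinate projection onto the two updated rows. Then $N=I_*NI_*$ and $N^2=\eta^2z^2I_*$. Hence $\mathbb E_tN^2$ is diagonal, with entries at most $\gamma\eta(\|\widehat R\|_{2,\infty}^2+d\omega^2)\lesssim\gamma\nu$. Also $\|N\|\lesssim\eta(\beta\kappa+\omega)\lesssim\nu$, because $\beta d\ge1$ implies $2\omega\le\beta\kappa^2+d\omega^2$.

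In the remaining parts we use that centering at most doubles an almost-sure bound and decreases both second moments.

**(II)** Let $G=X^\top N\Xi NY$. Then $\|G\|\lesssim\nu^2g$. For unit vectors $x,y$, Cauchy–Schwarz gives
$$|\mathbb E_tx^\top Gy|\le\mathbb E_t\|NXx\|\|NYy\|\lesssim\gamma\nu g .$$
The second-moment bounds follow from $GG^\top\preceq\|NY\|^2X^\top N^2X$ and $G^\top G\preceq\|NX\|^2Y^\top N^2Y$.

**(III)** Let $G=X^\top NY$. Since $\|I_*Y\|^2\le2\|Y\|_{2,\infty}^2$, and likewise for $X$, we have $\|G\|\lesssim\nu\|X\|\|Y\|_{2,\infty}$ and
$$GG^\top\preceq2\|Y\|_{2,\infty}^2X^\top N^2X,\qquad G^\top G\preceq2\|X\|_{2,\infty}^2Y^\top N^2Y .$$
If $X$ has one column, then $\|\mathbb E_tG^\top G\|\le\mathbb E_tGG^\top$, so the first inequality suffices.

For $\widetilde N$, write $N-\widetilde N=N(I_*F\Theta^{-1}P_+^\top I_*)N$. The middle factor has norm $O(\beta)$, so (II) applies. ∎

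### A.3 Proof of Lemma 3

Since $\mathbb E\|W_0\|_{\rm F}^2=\alpha^2dk$, Markov's inequality gives the bound on $W_0$. On that event, time $0$ is regular and $H_0\preceq0$. Suppose that all times before $t\le n$ are regular. By Lemma 2(I), $\Gamma_t$ is invertible. We verify (A.3) at time $t$. Each step also applies to earlier times, so its conclusion is available in later steps.

**Step 1: $D$.** By Lemma 2(II), $D'=D+O(\gamma\nu\kappa)+\mathcal Z(\nu\kappa)$. Since $\gamma n=a\ell$, Lemma 7 and (A.1) give
$$\|D_t\|\lesssim\|D_0\|+a\ell\nu\kappa+\nu\kappa\big(\sqrt{\nu La\ell}+\nu L\big)\lesssim\theta^2/\kappa .$$

**Step 2: $B$.** We have $BS=D-W^\top JE=O(\theta^2/\kappa)$. The matrix $NJ\widetilde N$ equals $N\Xi N$ with $\|\Xi\|\lesssim1$. Lemmas 1–2 and (A.5) therefore give
$$B'=BA+\tfrac\gamma2(BS)S^\top+O\big(\gamma(\|BS\|+\|B\|^2+\nu\sqrt\kappa)\big)+\mathcal Z(1).$$
Unroll this recursion. By (A.2) and (A.4), $\gamma\sum_{u<t}\|S_u^\top A^{t-1-u}\|\lesssim1$. Hence
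$$\|B_t\|\lesssim\|B_0\|+\theta^2/\kappa+\sqrt{\nu L}\lesssim\theta^2/\kappa .$$

**Step 3: $T$.** Put $A_-=I-\gamma P_-\Sigma P_-^\top$. By (A.6) and $\gamma\kappa^2\le\nu$,
$$T'=A_-TA+\tfrac\gamma2P_-SB+O\big(\gamma(\|B\|+\nu+\sqrt\kappa\|E\|)\big)+\mathcal Z(1).$$
We have $\|A_-\|\le1$ and $A_-^mP_-=P_-A^m$. Unrolling and using (A.2) again gives $\|T_t\|\lesssim\theta^2/\kappa$.

**Step 4: Rows of $T$.** Fix a row $p$. In (A.6),
$$\|e_p^\top P_-\Sigma P_-^\top T\|\le\theta\sqrt\beta,\qquad\|e_p^\top\Pi JW\|\le\|W\|_{2,\infty}+\|F\|_{2,\infty}\|W\|\lesssim\sqrt{\beta\kappa}.$$
Lemma 2(III), with $X=\Pi^\top e_p$ and $Y=F$, yields
$$e_p^\top T'=e_p^\top TA+O(\gamma\theta\sqrt\beta)+\mathcal Z(\sqrt\beta).$$
Thus $\|T_t\|_{2,\infty}\lesssim\theta\sqrt\beta$.

**Step 5: $H$.** Expand $S'S'^\top$ using $S'=S+P_+^\top NW$. By (2),
$$P_+^\top\widehat RWS^\top=\Sigma SS^\top-\tfrac12SW^\top WS^\top+\tfrac12P_-^\top W_\perp DS^\top .$$
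The last term is $O(\theta^2)$, and $W^\top W\succeq S^\top S$. Furthermore,
$$\Sigma SS^\top+SS^\top\Sigma-(SS^\top)^2=-\Sigma H-H\Sigma-H^2\preceq-\Sigma H-H\Sigma .$$
Lemma 2 and the bounds $\gamma\kappa^3\le\nu\kappa\le\theta^2$ now give
$$H'\preceq AHA+O(\gamma\theta^2)+\mathcal Z(\kappa),$$
with all terms symmetric. Conjugation by $A$ preserves this order, so $\lambda_{\max}(H_t)\lesssim\theta^2+\kappa\sqrt{\nu L}\lesssim\theta^2$.

**Step 6: $E$.** By (A.7) and $\|S\|\|W_\perp\|\lesssim\theta$,
$$E'=GE+O(\gamma\theta\|E\|)+Z,\qquad G=I+\tfrac\gamma2P_-HP_-^\top,\qquad Z=\mathcal Z(\|E\|).$$
Since $-2\kappa I\preceq H\preceq\theta I$, we have $\|G\|\le1+\gamma\theta$ and $\|G-I\|\lesssim\gamma\kappa$.

Put $g_u=2\|W_0\|e^{\gamma u/(4a)}$, and assume inductively that $\|E_u\|\le g_u$ for $u<t$. Define $\bar Z_0=0$ and $\bar Z'=(1-\gamma)\bar Z+Z$. Lemma 7 gives $\|\bar Z_u\|\lesssim\theta^2g_u/\kappa$ for $u\le t$. At each time $u<t$,
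$$E'-\bar Z'=G(E-\bar Z)+\big(G-(1-\gamma)I\big)\bar Z+O(\gamma\theta g_u).$$
Hence $\|E'-\bar Z'\|\le\|E-\bar Z\|+O(\gamma\theta g_u)$. Summing, and using $\|E_0\|\le\|W_0\|$, gives
$$\|E_t\|\le g_t/2+O(a\theta)g_t\le g_t .$$
In particular, $\|E_t\|_{\rm F}\le2\sqrt k\,e^{2L-3\ell/4}\le e^{-\ell/2}$.

For small $\theta_0$, Steps 1–6 imply (A.3) at time $t$. ∎

### A.4 Proof of Lemma 4

Work on the event of Lemma 3. Lemmas 1–2 and (A.5) give
$$\Lambda'=\Lambda A+\tfrac\gamma2(\Lambda S)S^\top+O\big(\gamma(\|\Lambda S\|+\theta\|\Lambda\|)\big)+\mathcal Z(\|\Lambda\|),$$
$$\Lambda'S'=\Lambda S+\Lambda P_+^\top\widetilde NE. \tag{A.8}$$
Suppose that $\|\Lambda_u\|\le g_u$ for $s\le u<t$. By (A.8), $\|\Lambda_uS_u-\Lambda_sS_s\|\le\Delta$, and hence $\|\Lambda_uS_u\|\le b$, for $s\le u\le t$.

Unroll the first recursion, using (A.2), Lemma 7 and $g_u\le e^{\gamma(t-u)/2}g_t$. This gives
$$\|\Lambda_t\|\le e^{-\gamma(t-s)}\|\Lambda_s\|+O(b)+O(\theta)g_t .$$
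The right side is at most $g_t$ for large $C_3$ and small $\theta_0$. ∎

### A.5 Proof of Lemma 5

Work on the event of Lemma 3. Apply Lemma 4 with $s=0$, $\Lambda_0=I$ and $b=e^{-\ell/4}$, so that $\Lambda_t=\Gamma_t^{-1}$. Its hypothesis holds because $g_u\le3$ and $\|S_0\|+3ne^{-\ell/2}\le b$. Since $\gamma t_1\le41L$, we obtain
$$\|\Lambda_t\|\le3e^{-\gamma t/2},\qquad\|\Lambda_tS_t\|\le e^{-\ell/4}\qquad(t\le t_1). \tag{A.9}$$

**Regime (a).** Let $\bar N_t=\eta y_t\widehat{e_{i_t}e_{j_t}^\top}$ and $\bar\Phi_s=(I+\bar N_{t_1})\cdots(I+\bar N_{s+1})$. These matrices are independent of $W_0$.

The computation in Lemma 2(I) gives $\mathbb E(I+\bar N_t)^2\preceq(1+O(\gamma\kappa))I$. The same bound holds for $\mathbb E_t(I+N)^2$ at regular times. Thus, for $s\le t_1$, both $\bar\Phi_s$ and the stopped product $\Phi_s$ have expected squared Frobenius norm at most $de^{O(\kappa L)}$. By Markov's inequality and a union bound, all of them have norm $e^{O(\kappa L)}$ with high probability.

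Next, $\|N_s-\bar N_s\|\le\eta\|\Phi_{s-1}\|^2\|W_0\|^2$ and $\eta t_1\le41Ld^2$. Telescoping gives
$$\|\Phi_{t_1}-\bar\Phi_0\|=\Big\|\sum_{s=1}^{t_1}\bar\Phi_s(N_s-\bar N_s)\Phi_{s-1}\Big\|\le e^{O(\kappa L)-2\ell}\le1,$$
where the last step uses $\ell\ge C_1\kappa L$.

Factor $P_+^\top\bar\Phi_0=XY^\top$, where $Y\in\mathbb R^{d\times r}$ has orthonormal columns and depends only on the observations. By (A.9),
$$\sigma_r(X)\ge\sigma_r(P_+^\top\bar\Phi_0P_+)\ge\tfrac13e^{\gamma t_1/2}-1 .$$
The matrix $Y^\top W_0/\alpha$ is standard Gaussian. By Lemma 8, $\sigma_r(Y^\top W_0)\ge\alpha e^{-4L}$ with high probability. Since $\gamma t_1\ge40L$,
$$\sigma_r(S_{t_1})\ge\big(\tfrac13e^{\gamma t_1/2}-1\big)\alpha e^{-4L}-\alpha e^{2L}\ge\alpha e^{\gamma t_1/2-5L}.$$

**Regime (b).** All times in this part are at most $t_1$. By Lemma 8, with high probability,
$$\sigma_r(S_0)\ge\tfrac12\alpha\sqrt k,\qquad h:=\|W_0\|_{2,\infty}+\kappa\sqrt\beta\|W_0\|\lesssim\alpha\kappa\sqrt{k\chi}. \tag{A.10}$$
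Lemma 3 gives $\kappa\sqrt\beta\|E_t\|\le2he^{\gamma t/4}$.

*Step 1: Rows of $E$.* We have $\|E_0\|_{2,\infty}\le h$ and $\|e_p^\top\Pi\widehat R\|\lesssim\kappa\sqrt\beta$. By Lemma 2(III), with $g=\|E\|_{2,\infty}+\beta\|E\|$,
$$e_p^\top E'=e_p^\top E+O(\gamma he^{\gamma t/4}+\gamma\nu g)+\mathcal Z(g).$$
If $\|E_u\|_{2,\infty}\le C_4he^{\gamma u/4}$ for $u<t$, Lemma 7 gives $\|E_t\|_{2,\infty}\lesssim(1+C_4\sqrt{\nu L})he^{\gamma t/4}$. The induction closes for a large absolute $C_4$. Hence
$$\|E_t\|_{2,\infty}\lesssim he^{\gamma t/4}. \tag{A.11}$$

*Step 2: The component of $T$ along $P_-$.* Put $K=P_-^\top T$. Then $P_-^\top\Pi=P_-^\top-KP_+^\top$ and $P_-^\top W_\perp=KS+P_-^\top E$. The matrices $\Pi^\top P_-$, $P_+$ and $F$ all have rows of norm $O(\sqrt\beta)$. Lemma 2(III), together with (A.1), (A.5), (A.6) and (A.9), gives
$$K'=AKA+\tfrac\gamma2(I-K^2)SB+O(\gamma\nu\sqrt\beta)+\mathcal Z(\sqrt\beta),$$
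$$\Lambda'=\Lambda A-\tfrac\gamma2\Lambda KSB+O(\gamma\nu\sqrt\beta\,e^{-\gamma t/2})+\mathcal Z(\sqrt\beta\,e^{-\gamma t/2}).$$
The terms containing $E$ or $\Lambda S$ are $O(\gamma\kappa e^{-\ell/4})$ and have been absorbed into the remainders.

Let $X_t=A^tK_t$ and $Y_t=\Lambda_t-A^t$, so that $X_0=Y_0=0$. We have
$$A^tS=\Lambda S-YS,\qquad\Lambda K=X+YK,\qquad\|SB\|\lesssim\theta .$$
It follows that both $X'-A^2XA$ and $Y'-YA$ have the form
$$O\big(\gamma\theta(\|X\|+\|Y\|)+\gamma\nu\sqrt\beta\,e^{-\gamma t/2}\big)+\mathcal Z(\sqrt\beta\,e^{-\gamma t/2}).$$
Let $m=\max_{t\le t_1}e^{\gamma t/2}(\|X_t\|+\|Y_t\|)$. Unrolling and applying Lemma 7 gives $m\lesssim\theta m+\sqrt{\beta\nu L}$. Therefore
$$\|\Lambda_tK_t\|\lesssim\sqrt{\beta\nu L}\,e^{-\gamma t/2}. \tag{A.12}$$

*Step 3: Persistence of the initial signal.* By (2),
$$\Lambda P_+^\top\widehat RE=-\tfrac12(\Lambda S)W^\top E+\tfrac12\Lambda(KS+P_-^\top E)W^\top JE .$$
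By (A.9) and (A.12), this is $O(\sqrt{\nu L}\,he^{-\gamma t/4})$. Apply Lemma 2(III) to (A.8), using (A.11):
$$\Lambda'S'=\Lambda S+O(\gamma\sqrt{\nu L}\,he^{-\gamma t/4})+\mathcal Z(he^{-\gamma t/4}).$$
Lemma 7, (A.1) and (A.10) now give
$$\|\Lambda_{t_1}S_{t_1}-S_0\|\lesssim\sqrt{\nu L}\,h\lesssim\theta^2\alpha\sqrt k .$$
Thus $\sigma_r(\Lambda_{t_1}S_{t_1})\ge\alpha\sqrt k/4$. By (A.9), $\sigma_r(S_{t_1})\ge\alpha e^{\gamma t_1/2}/12$, which implies the claim. ∎

### A.6 Proof of Lemma 6

Apply Lemma 4 with $s=t_1$, $b=2$, and $\Lambda_s$ equal to the pseudoinverse of $S_{t_1}$. On the events of Lemmas 3 and 5, $\Lambda_sS_s$ is an orthogonal projection of rank $r$, and
$$g_u\le2\alpha^{-1}e^{5L-\gamma u/2}+2C_3,\qquad\|E_u\|\le\min\{2\alpha e^{2L+\gamma u/4},\,e^{-\ell/2}\}.$$
Hence $\Delta\le n(4e^{-3L}+2C_3e^{-\ell/2})\le1/2$, so the hypothesis of Lemma 4 holds. It follows that $\sigma_r(\Lambda_tS_t)\ge1/2$, and thus $\sigma_r(S_t)\ge1/(2g_t)$. For $t\ge t_2$ we have $g_t\le1+2C_3$. ∎

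## Appendix B. Proofs for Section 3

For $W=\binom UV$, define the positive semidefinite operator $\mathcal H_WX=UU^\top X+XVV^\top$ on $\mathbb R^{d_1\times d_2}$. A step of (1) at entry $(i,j)$ changes the residual to
$$R'=R-\eta z\,\mathcal H_W(e_ie_j^\top)-\eta^2z^2\langle u_i,v_j\rangle e_ie_j^\top. \tag{B.1}$$

### B.1 Proof of Theorem 1

For $t\ge t_2$, let $\mathcal E_t\in\mathcal F_t$ be the event that all times up to $t$ are regular and that $\sigma_r(S_u)\ge c_0$ for $t_2\le u\le t$. Put $\mathcal E=\mathcal E_n$. Lemmas 3 and 6 give $\mathbb P(\mathcal E)\ge1-\delta$. The bounds (6) follow from (3), (A.3) and (A.4).

Work on $\mathcal E_t$. Expanding (B.1) and using $\eta|z|\le1$ gives
$$\mathbb E_t\|R'\|_{\rm F}^2\le\|R\|_{\rm F}^2-2\gamma\langle R,\mathcal H_WR\rangle+O(\gamma\eta)\sum_{i,j}(R_{ij}^2+\omega^2)q_{ij},$$
where $q_{ij}=\|Uu_i\|^2+\|Vv_j\|^2+\langle u_i,v_j\rangle^2+R_{ij}^2$. By (A.4), $\max_{i,j}q_{ij}\lesssim\beta\kappa^2$ and $\sum_{i,j}q_{ij}\lesssim dr\kappa^2$.

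We have $\langle R,\mathcal H_WR\rangle=\|\widehat RW\|_{\rm F}^2$. Replacing $W$ by $FS$ changes both $R$ and $\widehat RW$ by $O(\kappa\|E\|_{\rm F})$ in Frobenius norm. Lemma 9, applied to $FS$, therefore gives
$$\langle R,\mathcal H_WR\rangle\ge\tfrac{c_1}4\|R\|_{\rm F}^2-O(\kappa^2e^{-\ell}).$$
Since $\eta\beta\kappa^2\le\nu\le\theta^4$, we obtain
$$\mathbb E_t\|R'\|_{\rm F}^2\le\big(1-\tfrac{c_1\gamma}4\big)\|R\|_{\rm F}^2+O\big(\gamma\kappa^2(e^{-\ell}+\eta\omega^2dr)\big).$$

The events $\mathcal E_t$ decrease, so $\mathbb E[\|R_t\|_{\rm F}^2\mathbf 1_{\mathcal E_t}]$ satisfies the same recursion. Its value at $t_2$ is $O(r\kappa^2)$. Set $a_0=4+4/c_1$, which ensures $c_1\gamma(n-t_2)/4\ge\ell$. Then
$$\mathbb E[\|R_n\|_{\rm F}^2\mathbf 1_{\mathcal E}]\lesssim r\kappa^2e^{-\ell}+\eta\omega^2dr\kappa^2 .$$
Substituting $\eta$ and undoing the normalization proves (5). ∎

### B.2 Proof of Theorem 2

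The choice $\eta_*=\eta$ is admissible because $\eta\beta\kappa\le\nu\le\theta^4$. By (5) and Markov's inequality, with probability at least $1-\delta-e^{-\ell/4}$, the event $\mathcal E$ holds and $\|R_n\|_{\rm F}^2\le e^{-\ell/4}$. Condition on such a history. Put
$$\gamma_*=\frac{\eta_*}{d_1d_2},\qquad\rho=e^{-\ell/16},\qquad\mathcal H=\mathcal H_{W_n},\qquad f(X)=\langle X,(I+\mathcal H)^{-1}X\rangle .$$
Then $f(X)\le\|X\|_{\rm F}^2\lesssim\kappa f(X)$.

**Step 1: Contraction near $W_n$.** Suppose that the current iterate satisfies $\|W-W_n\|_{\rm F}\le\rho$. Then
$$\|W\|_{2,\infty}^2\lesssim\beta\kappa,\qquad\|\mathcal H_W-\mathcal H\|\lesssim\sqrt\kappa\rho,\qquad\|R\|_{\rm F}\lesssim\sqrt\kappa\rho .$$
Because $k=r$, the matrix $S_n$ is invertible and $WS_n^{-1}=P_++O(\theta)$. Hence Lemma 9 applies to $W$. The resolvent identity gives $\|(I+\mathcal H_W)^{-1}-(I+\mathcal H)^{-1}\|\le\|\mathcal H_W-\mathcal H\|$, so
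$$\langle R,\mathcal H(I+\mathcal H)^{-1}R\rangle\ge\big(c_1-O(\sqrt\kappa\rho)\big)\|R\|_{\rm F}^2 .$$

By (B.1) with step size $\eta_*$ and $z=R_{ij}$,
$$R'=R-\eta_*z\big(\mathcal H(e_ie_j^\top)+\Xi\big),\qquad\|\Xi\|_{\rm F}\lesssim\sqrt\kappa\rho .$$
We also have
$$f(\mathcal H(e_ie_j^\top))\le\langle e_ie_j^\top,\mathcal H(e_ie_j^\top)\rangle\lesssim\beta\kappa,\qquad\eta_*\mathbb E_t|z|\le\gamma_*d\|R\|_{\rm F},\qquad\eta_*\mathbb E_tz^2=\gamma_*\|R\|_{\rm F}^2 .$$
Expanding the quadratic form $f$ gives, for sufficiently small $c$,
$$\mathbb E_tf(R')\le f(R)-\gamma_*\big(2c_1-O(d\sqrt\kappa\rho)-O(\eta_*\beta\kappa)\big)\|R\|_{\rm F}^2\le e^{-c_1\gamma_*}f(R). \tag{B.2}$$

**Step 2: No exit.** Let $\tau=\inf\{t\ge0:\|W_{n+t}-W_n\|_{\rm F}>\rho\}$. By (B.2),
$$\mathbb E\big[\|R_{n+t}\|_{\rm F}^2\mathbf 1_{t<\tau}\big]\lesssim\kappa e^{-\ell/4-c_1\gamma_*t}.$$
Before $\tau$, a step moves $W$ by $O(\eta_*|z|\sqrt\kappa)$ in Frobenius norm. The expected path length up to $\tau$ is therefore at most
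$$O(\gamma_*d\kappa)\,e^{-\ell/8}\sum_{t\ge0}e^{-c_1\gamma_*t/2}\lesssim d\kappa e^{-\ell/8}.$$
Markov's inequality gives $\mathbb P(\tau<\infty)\lesssim d\kappa e^{-\ell/16}$.

**Step 3: Uniform bound.** By (B.2), the process $e^{c_1\gamma_*t}f(R_{n+t})$, stopped at $\tau$, is a nonnegative supermartingale with initial value at most $e^{-\ell/4}$. By the maximal inequality, it ever exceeds $e^{-\ell/8}$ with probability at most $e^{-\ell/8}$. Outside these exceptional events,
$$\|R_{n+t}\|_{\rm F}^2\le O(\kappa)\,e^{-\ell/8-c_1\gamma_*t}\le e^{-c_1\gamma_*t}\qquad\text{for all }t\ge0 .$$
The failure probabilities sum to at most $2\delta$. ∎

## Appendix C. Technical lemmas

**Lemma 7 (Weighted martingale sums).** *Fix $s<t$. For $s\le u<t$, let $Z_u=\mathcal Z(g_u)$ at time $u$, where $g_u$ is $\mathcal F_s$-measurable. Let $X_u,Y_u$ be deterministic, let all dimensions be at most $d+k$, and put $w_u=\|X_u\|\|Y_u\|g_u$. With probability at least $1-e^{-5L}$,*
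$$\Big\|\sum_uX_uZ_uY_u\Big\|\lesssim\Big(\nu L\gamma\sum_uw_u^2\Big)^{1/2}+\nu L\max_uw_u .$$
*In particular, the sum is $O(w\sqrt{\nu L})$ if $w_u\lesssim we^{-\gamma(t-u)/4}$ for all $u$, or if $w_u\lesssim we^{-\gamma u/4}$ for all $u$.*

*Proof.* Matrix Freedman's inequality [19, Corollary 1.3] states the following. Consider a $p\times q$ matrix martingale that starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v$. Then its norm exceeds $x$ with probability at most $(p+q)\exp\big(-\frac{x^2/2}{v+bx/3}\big)$.

Apply this conditionally on $\mathcal F_s$, with $b\lesssim\nu\max_uw_u$ and $v\lesssim\gamma\nu\sum_uw_u^2$. The last assertion follows by summing a geometric series and using $\nu L\le1$. ∎

**Lemma 8 (Gaussian matrices).** *Let $G$ be a $p\times q$ standard Gaussian matrix with $p\le q$, and let $x>0$. Each of the events $\|G\|>\sqrt q+\sqrt p+x$ and $\sigma_p(G)<\sqrt q-\sqrt p-x$ has probability at most $e^{-x^2/2}$. Moreover, $\mathbb P(\sigma_p(G)\le x)\le p^{3/2}x$.*

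*Proof.* The first two bounds are [4, Theorem II.13]. For the third, it suffices to consider a $p\times p$ submatrix $G_0$. Let $h_i$ be the distance from its $i$-th row to the span of the other rows. Each $h_i$ is distributed as $|\mathcal N(0,1)|$, and $\|G_0^{-1}\|_{\rm F}^2=\sum_ih_i^{-2}$. Thus $\sigma_p(G_0)\le x$ forces $h_i\le x\sqrt p$ for some $i$, and a union bound completes the proof. ∎

**Lemma 9 (Gradient domination).** *Let $W=\binom UV=FS$, where $F\in\mathbb R^{d\times r}$, $\|F-P_+\|\le1/2$ and $\sigma_r(S)\ge c_0$. Let $R=M-UV^\top$. There is $c_1>0$, depending only on $c_0$, such that*
$$\langle R,\mathcal H_WR\rangle\ge\langle R,\mathcal H_W(I+\mathcal H_W)^{-1}R\rangle\ge c_1\|R\|_{\rm F}^2 .$$

*Proof.* The two blocks of $F$ are within $1/2$ of $P/\sqrt2$ and $Q/\sqrt2$. Hence $U$ and $V$ have rank $r$, and their $r$-th singular values are at least $c_0/5$. Every nonzero eigenvalue of $\mathcal H_W$ is therefore at least $c_0^2/25$.

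Let $\Pi_U,\Pi_V$ be the orthogonal projections onto the column spaces of $U,V$. The projection of $R$ onto the range of $\mathcal H_W$ has squared norm
$$\|R\Pi_V\|_{\rm F}^2+\|\Pi_UR(I-\Pi_V)\|_{\rm F}^2 .$$
Every unit vector in the column space of $P$ is within $1/\sqrt2$ of the column space of $U$. The columns of $R(I-\Pi_V)=M(I-\Pi_V)$ lie in the column space of $P$, so $\Pi_U$ retains at least half of their squared norm. The displayed quantity is thus at least $\|R\|_{\rm F}^2/2$. The claim follows with $c_1=c_0^2/(50+2c_0^2)$. ∎
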